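# Linear and quadratic stabilization of aperiodic sampled-data systems can be arbitrarily conservative

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exactly known linear time-invariant plant is to be stabilized from state samples, through a zero-order hold, when the next sampling instant is unknown. Convex design methods for this problem usually return a linear controller and a quadratic Lyapunov function. We show that, for plants with many inputs, these restrictions can reduce the largest admissible sampling interval by an unbounded factor. A convex sufficient condition for stabilizability by static piecewise linear feedback is first derived from a reduced impulsive system. For a Jordan block of order $n\ge10$ with $n-1$ inputs, it certifies intervals up to $(n-9)/4$, whereas quadratic stabilization cannot exceed $4\ln(5n)$. Plants of arbitrarily large order $n$ are then constructed for which piecewise linear feedback tolerates intervals $\frac23n^{1/400}$ times longer than linear feedback does. The linear controllers may have any order, vary with time, and use gains that depend on the last two sampling instants.

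## 1 Introduction

Aperiodic sampled-data systems describe feedback loops whose updates are delayed or lost by a scheduler or a network [1]. The main design figure is the largest interval between updates that the loop can tolerate. It has been estimated using input delays [2], impulsive models [3], discrete-time embeddings [4] and looped-functionals [5]. Briat [6] used clock-dependent Lyapunov functions to give convex conditions that are necessary and sufficient for *quadratic* stabilization by a *linear* controller.

This leaves open how far such designs are from the limit imposed by the plant. The numerical evidence on quadratic functions is favorable, since the aperiodic bounds in [6] often match the periodic ones. For stability analysis, Peet and Seuret [7] remarked that it was not known whether quadratic stability is conservative for sampled-data systems.

For uncertain plants, nonlinear feedback is known to outperform linear feedback; see Petersen [8], Blanchini and Megretski [9] and, recently, Shakouri, Heidema and van Waarde [10]. In those examples the family of plants can be chosen freely. Here there is a single known plant, the transition matrices $e^{A\theta}$ commute, and the comparison is between two different ranges of sampling intervals. The nonlinear controller must cope with intervals far longer than those that defeat the linear ones.

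The contribution has three parts.

- Section 2 shows that the plant is stabilizable if a necessary spectral condition holds and an impulsive system of order $n-m$ can be made contractive with a factor below $1/3$. This gives convex conditions that do not require a quadratic Lyapunov function for the plant.
- Section 3 exhibits an elementary plant whose optimal sampling interval grows linearly with its order, while quadratic designs achieve at most logarithmic growth.
- Section 4 proves a polynomial gap between linear and nonlinear feedback, with no reference to Lyapunov functions. This result is asymptotic and its constants are very large.

In both separations the number of inputs grows with the order. Nothing is claimed for a fixed number of inputs.

**Notations.** The Euclidean norm is $|\cdot|$, its unit ball is $\mathbb B$, and $\mathrm{co}$ is the convex hull. All expectations $\mathbb E$ are finite averages. We use Chebyshev's inequality: if a polynomial $f$ of degree at most $\kappa$, with values in a normed space, satisfies $\|f\|\le1$ on $[-1,1]$, then for real $|x|\ge1$

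$$\|f(x)\|\le\cosh(\kappa\operatorname{arccosh}|x|)\le\min\Big\{(2|x|)^\kappa,\ \cosh\big(\kappa\sqrt{2(|x|-1)}\big)\Big\}.\tag{1}$$

## 2 Stabilization of aperiodic sampled-data systems by nonlinear feedback

### 2.1 Preliminaries

Consider the system

$$\dot x(t)=Ax(t)+Bu_k,\quad t\in[t_k,t_{k+1}),\qquad T_k:=t_{k+1}-t_k\in\Theta:=[T_{min},T_{max}],\tag{2}$$

where $x\in\mathbb R^n$, $B\in\mathbb R^{n\times m}$ has full column rank, $t_0=0$ and $T_{min}>0$. With $U_\theta=e^{A\theta}$, $\Gamma_\theta=\int_0^\theta e^{As}ds$ and $x_k=x(t_k)$, we have

$$x_{k+1}=U_{T_k}x_k+\Gamma_{T_k}Bu_k .$$

A control law *stabilizes* (2) if $|x(t)|\le Ce^{-\alpha t}|x_0|$ for some $C,\alpha>0$, all $x_0$ and all admissible sampling sequences. Three classes are compared.

- A **causal law** computes $u_k$ as an arbitrary function of $x_0,\dots,x_k$ and $t_0,\dots,t_k$.
- A **linear law** has the form
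$$u_k=\sum_{i=0}^kK_{k,i}(t_{k-1},t_k)\,x_i,\tag{3}$$
with arbitrary matrix functions $K_{k,i}$ and $t_{-1}:=0$. This includes discrete-time linear time-varying controllers of any order, initially at rest, and in particular the law $u_k=K_1x_k+K_2u_{k-1}$ of [6].
- A **quadratic design** consists of a finite-order controller $u_k=K_1x_k+K_2\zeta_k$, $\zeta_{k+1}=F_1(T_k)x_k+F_2(T_k)\zeta_k$, and a positive definite quadratic form in $(x_k,\zeta_k)$ that strictly decreases for every $T_k\in\Theta$.

For each class, take the supremum of those $T_{max}$ such that, for every $T_{min}\in(0,T_{max}]$, some member of the class stabilizes (2). These suprema are denoted by $T_{opt}$, $T_{lin}$ and $T_{quad}$.

Let $Z$ be a surjective linear map with $\ker Z=\operatorname{im}B$. Define the velocity $v_k=Ax_k+Bu_k$ and the reduced state $z_k=ZAx_k$. Since $Ax_{k+1}+Bu_k=U_{T_k}v_k$,

$$Zv_k=z_k,\qquad z_{k+1}=ZU_{T_k}v_k.\tag{4}$$

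The velocity thus obeys an impulsive system, and $z_k$ is the part of it that the input cannot reset.

For a nonempty compact convex set $C=-C\subset\mathbb R^n$, define

$$\mathcal TC=\Big\{y:\ (y,0)\in\mathrm{co}\{(U_\theta^Ty',\,B^T\Gamma_\theta^Ty'):\ \theta\in\Theta,\ y'\in C\}\Big\}.$$

If $V$ is the support function of $C$, the minimax theorem shows that the support function of $\mathcal TC$ is

$$\mathcal TV(x):=\inf_u\max_{\theta\in\Theta}V(U_\theta x+\Gamma_\theta Bu).$$

The map $\mathcal T$ is monotone. By Carathéodory's theorem and compactness, it commutes with decreasing intersections.

The next lemma is a dual form of the set-induced Lyapunov theory of Gutman and Cwikel [11] and Blanchini [12].

**Lemma 2.1 (Stabilizability).** *The following statements are equivalent:*

*(a) Some causal law stabilizes (2).*

*(b) The only nonempty compact convex set $C=-C$ with $C\subset\mathcal TC$ is $\{0\}$.*

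*(c) Some static, continuous, piecewise linear feedback stabilizes (2).*

*Proof.* That (c) implies (a) is clear.

**Proof of (a) ⇒ (b).** If $\{0\}\ne C\subset\mathcal TC$, then $V\le\mathcal TV$ and $V(x_0)>0$ for some $x_0$. Whatever $u_k$ is, some $T_k$ gives $V(x_{k+1})\ge V(x_k)$. Hence (a) fails.

**Proof of (b) ⇒ (c).** For $\varepsilon\in(0,1)$, let $C_0=\mathbb B$ and $C_{j+1}=\mathbb B\cap(\mathcal TC_j+\varepsilon\mathbb B)$. These sets decrease to a set

$$C^\varepsilon=\mathbb B\cap(\mathcal TC^\varepsilon+\varepsilon\mathbb B).$$

As $\varepsilon\downarrow0$, the sets $C^\varepsilon$ decrease to a set $C^*\subset\mathcal TC^*$, which is $\{0\}$ by (b). Fix $\varepsilon$ with $C^\varepsilon\subset\frac12\mathbb B$. By convexity, $C^\varepsilon=\mathcal TC^\varepsilon+\varepsilon\mathbb B$. Its support function $V$ is therefore a norm, and

$$\mathcal TV=V-\varepsilon|\cdot|\le(1-\varepsilon)V.$$

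Choose a simplicial polytope between $\{V\le1-\varepsilon/4\}$ and $\{V\le1\}$. At each vertex, choose an input for which all successors satisfy $V\le1-\varepsilon/2$. Extend these inputs linearly on the cone over each facet. By convexity, this feedback gives

$$V(x_{k+1})\le\frac{1-\varepsilon/2}{1-\varepsilon/4}V(x_k).$$

The state between samples is bounded by a constant times $|x_k|$, so (c) follows. ◇

### 2.2 A reduced impulsive condition

**Theorem 2.2 (Ranged dwell-time).** *Assume that:*

*(a) Every matrix in $\mathrm{co}\{\Gamma_\theta:\theta\in\Theta\}$ is nonsingular.*

*(b) There are $\bar T>0$, $\gamma<1/3$ and a norm such that, for every $z$, some $v$ satisfies*

$$Zv=z,\qquad\|ZU_\theta v\|\le\gamma\|z\|\quad\text{for all }\theta\in[\bar T,\,2\bar T+2T_{max}].\tag{5}$$

*Then a static, continuous, piecewise linear feedback stabilizes (2).*

*Proof.* We verify statement (b) of Lemma 2.1. Let $C\subset\mathcal TC$. We first select a face of $C$, then show that it is a point, and finally show that this point is zero.

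Equip $Y=\ker B^T=\operatorname{im}Z^T$ with the dual norm $\|Z^T\lambda\|:=\|\lambda\|_*$. The map $A^T$ is injective on $Y$. Indeed, if $A^TZ^T\lambda=0$, then $\lambda^TZU_\theta v=\lambda^Tz$ in (5), so $\|\lambda\|_*\le\gamma\|\lambda\|_*$.

**Step 1.** Each $y\in C$ admits a random pair $(\theta,y')\in\Theta\times C$ such that

$$y=\mathbb E[U_\theta^Ty'],\qquad\mathbb E[\Gamma_\theta^Ty']\in Y.$$

Since $U_\theta=I+\Gamma_\theta A$, it follows that

$$y-\mathbb Ey'=A^T\mathbb E[\Gamma_\theta^Ty']\in A^TY.\tag{6}$$

Let $\pi$ be the quotient map modulo $A^TY$, let $\eta$ be an extreme point of $\pi C$, and put $\mathcal K=C\cap\pi^{-1}(\eta)$. By (6) and extremality, $y\in\mathcal K$ implies $y'\in\mathcal K$.

Fix $y_*\in\mathcal K$. The map $q\mapsto y_*+A^Tq$ is a bijection from a compact set $Q\subset Y$ onto $\mathcal K$, and $0\in Q$. By injectivity of $A^T$ on $Y$, equation (6) becomes

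$$q-\mathbb Eq'=\mathbb E[\Gamma_\theta^T(y_*+A^Tq')].$$

Equivalently,

$$q=\mathbb E\,\Psi_\theta(q'),\qquad\Psi_\theta(q):=\Gamma_\theta^Ty_*+U_\theta^Tq,\qquad q'\in Q.\tag{7}$$

**Step 2.** The affine maps $\Psi_\theta$ form the flow of $\dot q=A^Tq+y_*$. Substitute (7) into itself, stopping each branch when its accumulated time first reaches $\bar T$. This takes finitely many steps because $T_{min}>0$. Every $q\in Q$ is then of the form $\mathbb E\Psi_\tau(q')$, with $q'\in Q$ and $\tau\in[\bar T,\bar T+T_{max}]$.

Take $q_1,q_2\in Q$ with independent representations of this kind. The flow property gives

$$\mathbb E\Psi_{\tau_1+\tau_2}(q_1')=\mathbb E\Psi_{\tau_2}(q_1)=q_2+\mathbb E\,U_{\tau_2}^T(q_1-q_2').$$

Exchange the indices and subtract to obtain

$$q_1-q_2=\mathbb E\big[U_{\tau_1}^T(q_1'-q_2)+U_{\tau_2}^T(q_1-q_2')-U_{\tau_1+\tau_2}^T(q_1'-q_2')\big].$$

Pair this identity with the vector $v$ given by (5) for a unit vector $z$. Each of the three terms is at most $\gamma\operatorname{diam}Q$ in absolute value. Maximizing over $z,q_1,q_2$ gives $\operatorname{diam}Q\le3\gamma\operatorname{diam}Q$. Hence $Q=\{0\}$.

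**Step 3.** Equation (7) now reads $\mathbb E[\Gamma_\theta]^Ty_*=0$. By (a), $y_*=0$, so $\mathcal K=\{0\}$ and $\eta=0$. All extreme points of $\pi C$ therefore vanish. Thus $\pi C=\{0\}$ and $C=\mathcal K=\{0\}$. ◇

**Remark 1.** Condition (a) holds whenever $A$ has real spectrum, since $\int_0^\theta e^{\lambda s}ds>0$ for real $\lambda$. It is also necessary for stabilizability. Indeed, $x_{k+1}=x_k+\Gamma_{T_k}v_k$. If $y^T\mathbb E\Gamma_\theta=0$, then $y^Tx_k$ is an average of the possible values of $y^Tx_{k+1}$, so its modulus can be kept from decreasing.

Condition (b) can be tested with clock-dependent inequalities of the type used in [6].

**Corollary 2.3 (Convex conditions).** *Condition (b) holds if there are $\bar T>0$ and a differentiable symmetric matrix function $S$ on $[0,2\bar T+2T_{max}]$, with $S(0)\succ0$, such that*

$$AS(\tau)+S(\tau)A^T-\dot S(\tau)\preceq0,\qquad ZS(\theta)Z^T\prec\tfrac19ZS(0)Z^T$$

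*for all $\tau$ in that interval and all $\theta\in[\bar T,2\bar T+2T_{max}]$.*

*Proof.* Put $X=ZS(0)Z^T$ and $W=S(0)Z^TX^{-1}$. Then $ZW=I$ and $WXW^T\preceq S(0)$. The differential inequality gives $U_\theta S(0)U_\theta^T\preceq S(\theta)$. Hence

$$(ZU_\theta W)X(ZU_\theta W)^T\prec X/9.$$

Take $v=Wz$ and $\|z\|^2=z^TX^{-1}z$. Compactness gives a uniform $\gamma<1/3$. ◇

These conditions establish that a controller exists. No bound on its number of linear pieces is asserted.

## 3 Conservatism of quadratic stabilization

**Theorem 3.1 (Quadratic designs).** *Suppose that $m<n$ and that $A$ has a single eigenvalue $\lambda>0$. If a quadratic design exists on a range containing $T/2$ and $T$, then*

$$\lambda T\le4\ln(5n).$$

*Proof.* Minimize the Lyapunov function over the controller state $\zeta$. The minimizer is linear in $x$, and the minimum is the square of a Hilbert norm $\|x\|$. Using the input associated with this minimizer gives a static gain $K$ such that $\|U_\theta+\Gamma_\theta BK\|<1$ for all $\theta\in\Theta$.

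Put $U=U_{T/2}$ and $G=I+A^{-1}BK$. Since $\ker K\ne\{0\}$, we have $\|G\|\ge1$. The closed-loop matrices for $T/2$ and $T$ are $I-D_1$ and $I-D_2$, where

$$D_1=(I-U)G,\qquad D_2=(I+U)D_1.$$

Because $\|I-D_i\|<1$, each $D_i$ is invertible and satisfies

$$\|D_i\|\le2,\qquad\langle D_i^{-1}y,y\rangle\ge\tfrac12\|y\|^2.$$

For $s\ge0$, the parallel sum $(D_1^{-1}+sD_2^{-1})^{-1}$, in the sense of [13], therefore has norm at most $2$. A direct calculation gives

$$(D_1^{-1}+sD_2^{-1})^{-1}=D_1-sF(s),\qquad F(s):=\big((1+s)I+U\big)^{-1}D_1.$$

Consequently $\|F(s)\|\le4/s\le1/2$ for $s\ge8$. On the other hand, $F(-2)=-G$, so $\|F(-2)\|\ge1$.

Let $\mu=e^{\lambda T/2}$. As $U-\mu I$ is nilpotent, $F$ is a polynomial of degree at most $n$ in the variable $1/(1+\mu+s)$. Its norm is at most $1/2$ on $[0,1/(\mu+9)]$ and at least $1$ at $1/(\mu-1)$. Inequality (1) yields

$$2\le\cosh\big(n\sqrt{40/(\mu-1)}\big).$$

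Since $(\operatorname{arccosh}2)^2>1.7$, we obtain $\mu\le1+24n^2\le25n^2$. ◇

**Theorem 3.2 (Exponential gap).** *For $n\ge10$, the plant*

$$\dot x_1=x_1+x_2,\qquad\dot x_i=x_i+x_{i+1}+u_{i-1}\quad(2\le i\le n),\qquad x_{n+1}:=0,\tag{8}$$

*where subscripts denote coordinates, satisfies*

$$T_{quad}\le4\ln(5n),\qquad\frac{n-9}4\le T_{opt}\le4n.$$

*The lower bound is achieved by static piecewise linear feedback.*

*Proof.* The bound on $T_{quad}$ is Theorem 3.1.

Let $Z$ select the first coordinate. Then $ZU_\theta v=e^\theta p(\theta)$, where $p$ ranges over all polynomials of degree at most $n-1$ and $p(0)=Zv$. Choose

$$p(\theta)=z\Big(1-\frac{2\theta}{n-1}\Big)^{n-1}.$$

On $[0,(n-1)/2]$ we have $|ZU_\theta v|\le e^{-\theta}|z|$. Thus (5) holds with $\bar T=2$, $\gamma=e^{-2}$ and $T_{max}=(n-9)/4$. Theorem 2.2 and Remark 1 give the lower bound.

If $\Theta\supset[2n,4n]$, then (1) and (4) show that, for any input,

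$$|z_k|\le6^{n-1}e^{-2n}\max_{T_k\in\Theta}|z_{k+1}|.$$

The coefficient is less than one, so no causal law stabilizes the plant. ◇

**Example 1.** Theorem 3.2 gives the following bounds for (8).

| $n$ | Upper bound on $T_{quad}$ | Lower bound on $T_{opt}$ |
|---|---|---|
| 200 | 27.7 | 47.75 |
| 1 000 | 34.1 | 247.75 |
| 10 000 | 43.3 | 2 497.75 |

Raising the polynomial degree in the clock variable, refining a grid or adding controller states cannot close this gap within the class of quadratic designs.

## 4 Conservatism of linear stabilization

Theorem 3.2 does not exclude good linear controllers that have no quadratic Lyapunov function. The next result excludes them, for a different family of plants.

**Theorem 4.1 (Linear laws).** *For every sufficiently large power of two $N$, there is a controllable pair $(A,B)$ of order $n\le N^{400}$, where $A$ has a single positive eigenvalue, such that:*

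*(a) For every $T_{min}\in(0,1]$, a static, continuous, piecewise linear feedback stabilizes (2) on $[T_{min},1]$.*

*(b) For every linear law (3) and every $x_0$ outside a fixed proper subspace, the states generated by the sampling sequences with $T_k\in[\frac1{2N},\frac3{2N}]$ form an unbounded set.*

*In particular, $T_{opt}\ge\frac23n^{1/400}\,T_{lin}$.*

The proof occupies the rest of this section. We construct an auxiliary switched system, embed it in the reduced dynamics (4), and show that a linear law cannot carry enough information to control it.

Switched systems were embedded in closed loops with varying delays in [14]. The embedding needed here must survive every choice of controller. The final rank argument follows a standard pattern from communication complexity [15].

Fix the absolute constants

$$r=40,\qquad\ell=250,\qquad H=10\ell+6,\qquad d=16^{H+3},\qquad c_0=2\sqrt d,$$

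and put $q=N^\ell$. All $O(\cdot)$ constants below are absolute. We assume that $N$ is large, and in particular that $q\ge2^d$.

### 4.1 An auxiliary switched system

**Characters.** Let $\mathbb F$ be the field with $q$ elements, and choose distinct $\alpha_1,\dots,\alpha_d\in\mathbb F$. Let $\mathcal G=\{1,\dots,d\}\times\mathbb F$, and let $\mathbb A$ be the additive group $\mathbb F^6$. Assign a character $\chi_{i,\beta}:\mathbb A\to\{\pm1\}$ to each $(i,\beta)\in\mathcal G$. For $b=(b_1,b_2)\in\mathbb F^2$ and $J\subset\{1,\dots,d\}$, write

$$\chi^b_i=\chi_{i,\,b_1+\alpha_ib_2},\qquad\chi^b_J=\prod_{i\in J}\chi_i^b.$$

The assignment can be made so that

$$\text{the functions }\chi_J^b,\quad b\in\mathbb F^2,\ |J|\ge2,\quad\text{are orthonormal in }L^2(\mathbb A),\tag{9}$$

for the uniform probability measure.

To see this, choose the characters independently and uniformly. Two points determine a line, so distinct pairs $(b,J)$ with $|J|\ge2$ involve distinct subsets of $\mathcal G$. The corresponding products coincide with probability $q^{-6}$. There are at most $(q^22^d)^2/2\le q^6/2$ coincidences to avoid, so some assignment makes all the products distinct. Distinct characters are orthonormal.

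Split the binary coordinates into blocks of length $\log_2N$. Every $a\in\mathbb A$ is then a sum of $6\ell$ elements of a set $\mathbb A_0$ of size at most $6\ell N$. Likewise, every $b\in\mathbb F^2$ is a sum of $2\ell$ elements of a set $\mathbb S_0$ of size at most $2\ell N$. Fix such decompositions.

**States.** Let $\mathcal H$ be the space of real functions on $\{\pm1\}^d$. The Fourier coefficients of $g\in\mathcal H$ are $\hat g(J)=\mathbb E_e[g(e)\prod_{i\in J}e_i]$. Define

$$\mathcal U=\{g\in\mathcal H:\hat g(\{i\})=0\text{ for all }i\},\qquad[g]=\min_{w\in\mathcal U}\|g+w\|_\infty.$$

Introduce the polyhedral norms

$$|g|_j=\max\{[g],\ \|g\|_\infty/\sqrt d\}\quad(1\le j\le4),\qquad|g|_5=\|g\|_\infty.$$

The auxiliary state is $\xi=(f,g_1,\dots,g_5)\in\mathcal E:=\mathbb R^{\mathcal G}\times\mathcal H^5$, with norm

$$\|\xi\|=\max\{\|f\|_\infty,|g_1|_1,\dots,|g_5|_5\}.$$

The auxiliary input is $w=(w_1,\dots,w_4)\in\mathcal U^4$, with the supremum norm.

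**Modes.** Each operation below writes one component of the state and sets the other five to zero.

| Operation | Update |
|---|---|
| flip$(a)$, $a\in\mathbb A_0$ | $f^+(i,\beta)=\chi_{i,\beta}(a)f(i,\beta)$ |
| shift$(b)$, $b\in\mathbb S_0$ | $f^+(i,\beta)=f(i,\beta+b_1+\alpha_ib_2)$ |
| read | $g_1^+(e)=\frac1{2\sqrt d}\sum_if(i,0)e_i$ |
| wait$(j)$, $1\le j\le4$ | $g_{j+1}^+=g_j+w_j$ |
| restart$(\lambda)$ | $f^+\equiv\lambda(\xi)$ |

Here $\lambda$ ranges over the $d$ functionals $f(i,0)$ and the vertices of the dual unit balls of the five norms $|g_j|_j$.

A *mode* is an operation multiplied by $1/4$ or $-1/4$. We write it as

$$\xi^+=M_\sigma\xi+L_\sigma w,\qquad\sigma\in\Sigma.$$

The opposite mode is denoted by $-\sigma$. We have $|\Sigma|=O(N)$ and $\|M_\sigma\|,\|L_\sigma\|\le c_0$.

**Lemma 4.2 (Auxiliary system).** *For each $\xi\in\mathcal E$, the following statements hold.*

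*(a) There is an input $\nu(\xi)$ with $\|\nu(\xi)\|\le c_0\|\xi\|$ such that, for $1\le j\le4$ and all modes,*

$$\|M_{\sigma_1}\cdots M_{\sigma_{j-1}}(M_{\sigma_j}\xi+L_{\sigma_j}\nu(\xi))\|\le\tfrac14\|\xi\|.$$

*(b) There are a prefix of at most $2\ell+1$ modes and a number $\rho$, with $|\rho|\ge4^{-H}\|\xi\|/(2\sqrt d)$, having the following property. For any $a\in\mathbb A$ and $b\in\mathbb F^2$, apply the prefix, the $6\ell$ flips summing to $a$, the $2\ell$ shifts summing to $b$, read, and wait(1), …, wait(4), all with positive sign. Whatever the inputs are, the final state satisfies*

$$\hat g_5(\{i\})=\rho\,\chi_i^b(a),\qquad i=1,\dots,d.$$

*Proof.* **Proof of (a).** For $y\in\{\pm1\}^d$, put $X(e)=\sum_iy_ie_i$. Since $\mathbb EX^2=d$ and $\mathbb EX^4\le3d^2$, Hölder's inequality gives $\mathbb E|X|\ge\sqrt{d/3}$. By symmetry, $d\operatorname{sign}(X)/\mathbb E|X|$ has the same degree-one coefficients as $X$. Thus $[X]\le\sqrt{3d}$, which is the dual form of Khintchine's inequality. By convexity, the bound holds for all $y\in[-1,1]^d$.

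It follows that read is nonexpansive. With zero input, every mode except $\pm$wait(4) therefore has norm at most $1/4$.

Let $\nu_j(\xi)$ minimize $\|g_j+w_j\|_\infty$. Then $\|\nu_j(\xi)\|_\infty\le2\|g_j\|_\infty\le c_0\|\xi\|$. With this input, the first mode produces a state of norm at most $\|\xi\|/4$. If that mode is a wait, the same bound holds in the supremum norm.

Suppose that wait(4) occurs among the next three modes and has a nonzero result. All preceding modes must then be consecutive waits, so the supremum bound is still valid at that step. This proves (a).

**Proof of (b).** If $\|\xi\|$ is attained by some $g_j$, use the corresponding restart. If it is attained by $f(i,\beta)$, shift by $(\beta,0)$ and then restart with $f(i,0)$. In both cases $f$ becomes constant, with modulus at least $4^{-2\ell-1}\|\xi\|$.

After the flips and shifts, $f(i,0)$ is a fixed multiple of $\chi_i^b(a)$. The inputs in the waiting modes do not change degree-one coefficients. The whole word has at most $H$ modes, which gives the bound on $\rho$. ◇

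### 4.2 Construction of the plant

A *probe* is a pair $\iota=(\omega,i)\in\Sigma^r\times\{0,\dots,N-1\}$. There are $p=N|\Sigma|^r=O(N^{41})$ probes. Put $h=1/(2p)$ and $\kappa=p^3$.

Number the words $\omega$ by $\#\omega\in\{0,\dots,|\Sigma|^r-1\}$, and define the probe positions

$$s_{\omega,i}=i/N+h\,\#\omega.$$

These are distinct multiples of $h$ in $[0,1)$, and $s_{\omega,0}<1/(2N)$.

The state space of the plant consists of the functions

$$v=(c,w):\mathbb R\to\mathcal E\times\mathcal U^4$$

for which $e^{\kappa s/5}v(s)$ is a polynomial of degree at most $\kappa$. Its dimension is

$$n=O(q\kappa)=O(N^{373}),$$

so $n\le N^{400}$ for large $N$.

Let $A=-d/ds$. Its only eigenvalue is $\kappa/5$, and $U_\theta v=v(\cdot-\theta)$.

For $\omega=(\sigma_1,\dots,\sigma_r)$, put $\psi_\sigma=M_\sigma c+L_\sigma w$ and

$$O_\omega v(s)=c(s)+\sum_{j=1}^rM_{\sigma_1}\cdots M_{\sigma_{j-1}}\psi_{\sigma_j}(s+j).\tag{10}$$

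Define $Z$, with values in $\mathcal E^p$, by

$$(Zv)_{\omega,i}=O_\omega v(s_{\omega,i}).$$

The columns of $B$ are any basis of $\ker Z$.

### 4.3 Stabilization under long sampling intervals

*Proof of Theorem 4.1(a).* Consider the pulse

$$\varphi(t)=\big((1+t/5)e^{-t/5}\big)^\kappa.$$

On $[-5,\infty)$ it is nonnegative, increases up to $\varphi(0)=1$, and then decreases. Since $\ln(1+y)-y\le-y^2/4$ for $|y|<1$,

$$\varphi(t)\le e^{-\kappa h^2/400}=e^{-p/1600}\qquad\text{for }t\ge-5,\ |t|\ge h/2.\tag{11}$$

Use the norm $\|z\|_1=\sum_\iota\|z_\iota\|$, and set

$$v_z(s)=\sum_\iota\varphi(s-s_\iota)\,\big(z_\iota,\nu(z_\iota)\big).$$

This function belongs to the state space.

Let $\theta\in\{0\}\cup[1,4]$. By (10), the contribution of $z_\iota$ to $ZU_\theta v_z$ has one term for each probe $\iota'$ and each $j\in\{0,\dots,r\}$. That term is

$$\varphi(s_{\iota'}+j-\theta-s_\iota)$$

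times a vector of norm at most $2c_0^{r+1}\|z_\iota\|$. All these arguments of $\varphi$ exceed $-5$.

The points $s_{\iota'}+j$ are distinct multiples of $h$. Hence (11) applies to all terms but at most one.

- If $\theta=0$, the exceptional term is $z_\iota$ at the probe $\iota$.
- If $\theta\in[1,4]$, then $s_\iota+\theta\in[1,5-h]$. An exceptional term has $1\le j\le4$, so its norm is at most $\|z_\iota\|/4$ by Lemma 4.2(a).

For large $N$, we have $2(r+1)c_0^{r+1}p\,e^{-p/1600}\le1/20$. Therefore

$$\|Zv_z-z\|_1\le\tfrac1{20}\|z\|_1,\qquad\|ZU_\theta v_z\|_1\le\tfrac3{10}\|z\|_1\quad(1\le\theta\le4).$$

Apply the same construction to the residual $z-Zv_z$, repeat, and sum. The series converges geometrically to a vector $v$ with

$$Zv=z,\qquad\|ZU_\theta v\|_1\le\tfrac6{19}\|z\|_1\quad(1\le\theta\le4).$$

Thus $Z$ is surjective, and (5) holds with $\bar T=T_{max}=1$. Theorem 2.2 and Remark 1 prove (a). The pair $(A,B)$ is controllable because it is stabilizable and has no stable eigenvalue. ◇

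### 4.4 Failure of linear laws under short sampling intervals

*Proof of Theorem 4.1(b).* Let $\Theta=[\frac1{2N},\frac3{2N}]$. Fix a linear law and an initial state $x_0\notin\ker ZA$. Suppose that the generated states form a bounded set. Then

$$\Omega:=\sup\|z_{k,\iota}\|,$$

taken over all admissible sequences, times and probes, is finite and positive.

**Step 1: the last term of (10) is negligible.** Consider the velocity $v_k$ after any admissible history. For each $t\in[0,1/2]$ and each word $\omega$, some $i$ satisfies $s_{\omega,i}-t\in\Theta$. Since $v_k$ does not depend on $T_k$, equation (4) shows that $O_\omega v_k(t)$ is a possible value of $z_{k+1,(\omega,i)}$. Hence

$$\|O_\omega v_k(t)\|\le\Omega.$$

Take $\omega=(\epsilon_1\sigma,\epsilon_2\sigma,\sigma,\dots,\sigma)$, multiply (10) by $\epsilon_1$, and average over the two signs. Only $\psi_\sigma(t+1)$ remains. Thus $\|\psi_\sigma\|\le\Omega$ on $[1,3/2]$.

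Applying (1) to the polynomial $e^{\kappa s/5}\psi_\sigma(s)$ gives

$$\|\psi_\sigma(s)\|\le\big(8(r+1)e^{3/10-r/5}\big)^\kappa\Omega\le2^{-\kappa}\Omega,\qquad s\in[r,r+1].\tag{12}$$

**Step 2: the sampling sequence can impose any mode.** For $i<N-1$, the interval $T_k=1/N$ transfers the value at probe $(\omega,i)$ unchanged to probe $(\omega,i+1)$. This follows from (4), whatever the input is.

At the probe $(\omega,N-1)$, choose any mode $\sigma$. Put $\omega'=(\sigma,\sigma_1,\dots,\sigma_{r-1})$ and use the interval

$$T_k=1/N+s_{\omega',0}-s_{\omega,0}\in\Theta.\tag{13}$$

With $s=s_{\omega,N-1}$ and $v_k=(c,w)$, equations (4) and (10) give

$$z_{k+1,(\omega',0)}=O_{\omega'}v_k(s-1)=M_\sigma z_{k,(\omega,N-1)}+L_\sigma w(s)+c(s-1)+\Delta,\tag{14}$$

where

$$\Delta=-M_\sigma M_{\sigma_1}\cdots M_{\sigma_{r-1}}\psi_{\sigma_r}(s+r).$$

By (12), $\|\Delta\|\le c_0^r2^{-\kappa}\Omega$. The vectors $w(s)$ and $c(s-1)$ do not depend on $\sigma$.

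Another $N-1$ intervals of length $1/N$ carry the value (14) to the probe $(\omega',N-1)$. One mode is thus executed in $N$ samples.

Now fix a history ending with a probe value $\xi$ of norm at least $\Omega/2$. By the transfer property, we may assume that this probe has index $N-1$. For each $(a,b)$, execute the word of Lemma 4.2(b), multiplying its modes by independent uniform signs $\epsilon_1,\epsilon_2,\dots$.

Let $\xi_j$ be the tracked probe value after $j$ modes, and put

$$\bar\xi_j=\mathbb E[\epsilon_1\cdots\epsilon_j\,\xi_j].$$

In this average the term $c(s-1)$ of (14) vanishes, since it is independent of $\epsilon_j$. The sequence $\bar\xi_j$ therefore follows the auxiliary system under the original word, for some inputs, with an error of at most $c_0^r2^{-\kappa}\Omega$ per mode. The accumulated error is at most

$$Hc_0^{H+r}2^{-\kappa}\Omega\le\Omega/d$$

for large $N$.

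Let $G_{a,b}\in\mathcal H$ be the $g_5$ component of the final averaged state. By Lemma 4.2(b),

$$\|G_{a,b}\|_\infty\le\Omega,\qquad\big|\hat G_{a,b}(\{i\})-\rho\chi_i^b(a)\big|\le\Omega/d,\qquad d|\rho|\ge4^{-H-1}\sqrt d\,\Omega=16\Omega.\tag{15}$$

**Step 3: a linear law limits the rank.** We claim that all functions $a\mapsto G_{a,b}(e)$ lie in a single subspace $\mathcal V\subset L^2(\mathbb A)$ of dimension at most $q^2$.

Let $k_0$ be the sample at which the flips end, and let $k_1$ be the last sample of the word. These indices do not depend on $a$, $b$ or the signs, and $k_1-k_0\le HN$.

The corrections in (13) telescope. Along these histories, $t_k$ is therefore determined by $k$ and the word of the currently tracked probe. For each $k$, the pair $(t_{k-1},t_k)$ lies in a fixed set of at most $|\Sigma|^{2r}$ values.

Collect in a vector $\zeta$ the state $x_{k_0}$ and the sums

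$$\sum_{i\le k_0}K_{k,i}(t',t'')x_i,$$

for all $k_0\le k<k_1$ and all those values $(t',t'')$ of $(t_{k-1},t_k)$. This vector depends only on $a$ and the signs used before $k_0$. It has at most $n(1+HN|\Sigma|^{2r})$ entries.

Let $\omega_0$ be the word of the probe tracked at $k_0$. Together with $b$ and the later signs, it determines the instants $t_{k_0-1},\dots,t_{k_1}$ and the final probe. By (2) and (3), the final probe value is thus a linear function of $\zeta$, with coefficients depending only on $\omega_0$, $b$ and the later signs.

Multiply by the signs and average, using the independence of the earlier and later signs. Each function $a\mapsto G_{a,b}(e)$ is then a linear combination of the functions

$$a\mapsto\mathbb E\big[\epsilon_{past}\,\mathbf 1_{\{\omega_0=\omega\}}\,\zeta_j\big],\qquad\omega\in\Sigma^r,$$

where $\epsilon_{past}$ is the product of the earlier signs and $\zeta_j$ is an entry of $\zeta$. The number of these functions is at most

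$$|\Sigma|^rn(1+HN|\Sigma|^{2r})=O(N^{494}).$$

For large $N$, this is at most $q^2=N^{500}$, which proves the claim.

**Step 4: conclusion.** Let $\Pi$ be the orthogonal projection onto $\mathcal V$. By (9),

$$\sum_{b\in\mathbb F^2}\ \sum_{|J|\ge2}\|\Pi\chi_J^b\|_2^2\le\dim\mathcal V\le q^2.$$

Fix $b$ for which the inner sum is at most one. Evaluate the Fourier expansion of $G_{a,b}$ at $e(a)=(\chi_1^b(a),\dots,\chi_d^b(a))$ and average over $a$:

$$\mathbb E_aG_{a,b}(e(a))=\sum_J\mathbb E_a\big[\hat G_{a,b}(J)\chi_J^b(a)\big].$$

The left side and the term $J=\emptyset$ each have modulus at most $\Omega$.

Every function $a\mapsto\hat G_{a,b}(J)$ belongs to $\mathcal V$. The Cauchy–Schwarz inequality and Parseval's identity therefore bound the total contribution of $|J|\ge2$ by

$$\Big(\mathbb E_a\sum_J\hat G_{a,b}(J)^2\Big)^{1/2}\Big(\sum_{|J|\ge2}\|\Pi\chi_J^b\|_2^2\Big)^{1/2}\le\Omega.$$

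The sum of the degree-one terms thus has modulus at most $3\Omega$. By (15), it has modulus at least $d|\rho|-\Omega\ge15\Omega$. This contradiction proves (b).

Finally, (a) gives $T_{opt}\ge1$ and (b) gives $T_{lin}\le3/(2N)$. Since $n\le N^{400}$, the last assertion of the theorem follows. ◇

**Remark 2.** Some restriction on the timing information available to a linear law is necessary. Suppose that the gains may depend arbitrarily on all past sampling instants. The controller can then simulate a stabilizing nonlinear loop from each coordinate vector and superpose the resulting inputs according to $x_0$. In the plants of Theorem 4.1, a static nonlinear controller that reads no clock succeeds on long intervals. A linear controller that knows all past states and the last two sampling instants fails even on much shorter ones.
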